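\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{mathrsfs}

\title{When Do Sequences of Lotteries Determine the Continuity of Expected Utility Functions?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Hosoya (2023) characterized continuous expected utility on a Hausdorff prize space by independence and a closedness axiom that refers to nets of lotteries. We determine, for several classes of commodity spaces, exactly when nets can be replaced by sequences. On the positive cone of a Banach lattice with the weak topology, sequences suffice if and only if no order interval contains an $\ell^1$-sequence. On a convex subset of an Asplund space with the weak topology, they suffice if and only if the barrier cone spans a subspace of finite codimension in the dual. On $L^\infty_+[0,1]$, they suffice for the weak* topology but not for the Mackey topology. On a Hilbert space with the weak topology, the weakened axioms characterize the utility functions that are weakly locally bounded and continuous in the Sazonov topology.
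\end{abstract}

\section{Introduction}
The expected utility theorem of von Neumann and Morgenstern (1944) is silent about the continuity of the utility function $u$ on the prize space $X$. Grandmont (1972) obtained continuity on a separable metric space, at the cost of making $u$ bounded. Hosoya (2023) removed this cost. For any Hausdorff space $X$, a weak order on the simple probabilities has a continuous expected utility function exactly when it is independent and is closed over each member of a suitable increasing sequence of subsets of $X$.

Hosoya calls the last axiom sequential continuity, but the name refers to the sequence of subsets. The closedness is closedness under nets of lotteries, and his proof uses nets. The distinction disappears when $X$ is metrizable. However, a prize is often a consumption stream or a contingent claim, and then $X$ usually carries a weak, weak* or Mackey topology, which is typically not metrizable. Can the theorem be improved by requiring closedness along sequences only?

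One might expect a uniformly negative answer, because even on $\ell^2_+$ there are weakly discontinuous functions that are continuous along all weakly convergent sequences of prizes. But sequences of lotteries detect more than sequences of prizes, and the answer turns out to depend on the geometry of $X$.

We first identify the utility functions that the weakened axioms allow on a Tychonoff space (Theorem 1). On a weakly closed subset of a Hilbert space, they are the weakly locally bounded functions that are continuous in the Sazonov topology (Theorem 2).

We then give two exact criteria for weak topologies. The first concerns convex subsets of Asplund spaces, which include all reflexive spaces (Theorem 3). Its negative half holds in any Banach space, and shows that sequences never suffice on a whole infinite-dimensional Banach space. The second concerns positive cones of Banach lattices (Theorem 4). It shows that sequences suffice on $L^p_+$ for $1\le p<\infty$. They fail on $C[0,1]_+$ and $\ell^\infty_+$, even for bounded, nondecreasing and concave utility functions.

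Next, we treat the two topologies used by Bewley (1972). For a $\sigma$-finite measure, sequences suffice on $L^\infty_+$ with the topology $\sigma(L^\infty,L^1)$. For Lebesgue measure on $[0,1]$, they fail with the Mackey topology (Theorem 5). For weak topologies and for $\sigma(L^\infty,L^1)$, the answers are the same for compact-support probabilities as for simple ones (Theorem 6).

Section 2 fixes the terminology and collects elementary tools. Section 3 states and proves the theorems, and Section 4 relates them to earlier work.

\section{Preliminaries}
Throughout, $X$ is a nonempty Tychonoff space, and vector spaces are real. Let $\mathscr{P}_c$ be the set of regular Borel probability measures on $X$ with compact support, and let $\mathscr{P}_s$ be the set of those with finite support. The Dirac measure at $x$ is $\delta_x$, and $E_P[u]$ is the integral of $u$ over the support of $P$. Both sets carry the coarsest topology that makes $P\mapsto E_P[v]$ continuous for every bounded continuous $v:X\to\mathbb{R}$. The notation $P_k\to P$ always refers to a sequence converging in this topology.

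Let $\mathscr{P}$ be $\mathscr{P}_s$ or $\mathscr{P}_c$, and let $\succsim$ be a {\bf weak order} on $\mathscr{P}$, that is, a complete and transitive relation. It is {\bf independent} if $P\succ Q$ implies $(1-t)P+tR\succ(1-t)Q+tR$ for all $R\in\mathscr{P}$ and $0\le t<1$. It is {\bf mixture continuous} if, whenever $P\succ Q\succ R$, the sets of $t\in[0,1]$ with $(1-t)P+tR\succsim Q$ and with $Q\succsim(1-t)P+tR$ are both closed. A function $u$ is an {\bf NM utility function} of $\succsim$ if $P\succsim Q$ is equivalent to $E_P[u]\ge E_Q[u]$. We quote the classical theorem (von Neumann and Morgenstern (1944); Kreps (1988), Theorem 5.15).

\vspace{12pt}
\noindent
{\bf Lemma 1}. A weak order on $\mathscr{P}_s$ has an NM utility function if and only if it is independent and mixture continuous. Any two of its NM utility functions are positive affine transformations of each other.

\vspace{12pt}
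An {\bf exhaustion} of $X$ is a sequence $(X_n)$ of closed sets with union $X$ such that each $X_n$ lies in the interior of $X_{n+1}$. Every compact set lies in some $X_n$. Let $\succsim_{X_n}$ be the restriction of $\succsim$ to the probabilities supported in $X_n$. Consider two conditions.
\begin{description}
\item[(N)] For some exhaustion $(X_n)$, every $\succsim_{X_n}$ is closed.
\item[(S)] For some exhaustion $(X_n)$, the following holds for every $n$. If $P_k,Q_k,P,Q\in\mathscr{P}$ are supported in $X_n$, $P_k\succsim Q_k$ for all $k$, $P_k\to P$ and $Q_k\to Q$, then $P\succsim Q$.
\end{description}
Condition (N) is Hosoya's axiom, and it implies (S). A weak order with a continuous NM utility function $u$ is independent and satisfies both conditions, with $X_n=\{|u|\le n\}$.

We say that {\bf sequences suffice on $X$} if every independent weak order on $\mathscr{P}_s$ satisfying (S) has a continuous NM utility function. Equivalently, Theorem 1 of Hosoya (2023) remains true on $X$ with (S) in place of (N).

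\vspace{12pt}
\noindent
{\bf Lemma 2}. Let $x\in X$, and let $(P_k)$ be a sequence in $\mathscr{P}_s$.
\begin{enumerate}
\item[1)] If $P_k\to P\in\mathscr{P}_s$, then $\liminf_kP_k(U)\ge P(\{x\})$ for every open $U\ni x$.
\item[2)] $P_k\to\delta_x$ if and only if $P_k(U)\to1$ for every open $U\ni x$.
\item[3)] Suppose that $X$ lies in a vector space $Z$ and has the topology $\sigma(Z,F)$, where $F$ is a separating space of linear functionals. Then $P_k\to\delta_x$ if and only if $P_k(\{a:|f(a-x)|\ge\varepsilon\})\to0$ for all $f\in F$ and $\varepsilon>0$. In particular, $P_k\to\delta_x$ if the seminorms
\begin{equation}\label{pk}
p_k(f)=\sum_aP_k(\{a\})\,|f(a-x)|
\end{equation}
tend to zero at every $f\in F$.
\end{enumerate}

\noindent
{\bf Proof}. For 1), integrate a continuous function $v:X\to[0,1]$ that equals one at $x$ and vanishes outside $U$. This also gives the ``only if'' part of 2). For the ``if'' part, given a bounded continuous $v$, use the neighborhoods $\{|v-v(x)|<\varepsilon\}$. In 2), it is enough to test a subbase of neighborhoods. Together with Markov's inequality, this proves 3). $\blacksquare$

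\vspace{12pt}
We call $u:X\to\mathbb{R}$ {\bf stochastically continuous} if
\[P_k(\{a:|u(a)-u(x)|>\varepsilon\})\to0\]
whenever $x\in X$, $\varepsilon>0$, $P_k\in\mathscr{P}_s$ and $P_k\to\delta_x$. Continuous functions have this property by Lemma 2. Taking the $P_k$ to be Dirac measures shows that it implies continuity along sequences of prizes.

We say that $x$ is {\bf reachable from} $A\subset X$ if $P_k\to\delta_x$ for some simple probabilities $P_k$ supported in $A$. If $u$ is stochastically continuous, then $x$ is not reachable from $\{|u-u(x)|>\varepsilon\}$. Hence, if every point in the closure of every set $A$ is reachable from $A$, then all stochastically continuous functions are continuous.

Finally, we call $u$ an {\bf average} if
\[u(x)=\int_\Omega h(\omega,x)\,d\gamma(\omega),\]
where $(\Omega,\gamma)$ is a probability space and $h$ is bounded, measurable in $\omega$, and continuous in $x$.

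\vspace{12pt}
\noindent
{\bf Lemma 3}.
\begin{enumerate}
\item[1)] Every average is stochastically continuous.
\item[2)] Let $X$ be a subset of a Banach space $Z$ with the weak topology, and let $(f_j)$ be a sequence in $Z^*$. Suppose that $\sum_j\|f_j\|<\infty$, or that $Z$ is a Hilbert space and $\sum_j\|f_j\|^2<\infty$. Put $q(y)=(\sum_jf_j(y)^2)^{1/2}$. Then, for every $x_0\in Z$, the function $x\mapsto\exp(-q(x-x_0)^2/2)$ is an average.
\end{enumerate}

\noindent
{\bf Proof}. If $P_k\in\mathscr{P}_s$ and $P_k\to\delta_x$, then
\[E_{P_k}[\,|u-u(x)|\,]\le\int_\Omega E_{P_k}[\,|h(\omega,\cdot)-h(\omega,x)|\,]\,d\gamma(\omega).\]
The integrand is uniformly bounded and tends to zero for each $\omega$. This proves 1).

For 2), let $(\xi_j)$ be independent standard normal variables, and let $G=\sum_j\xi_jf_j$. In the first case, the series converges absolutely almost surely. In the second, it converges in mean square, so a subsequence of its partial sums converges almost surely. Thus $G$ takes values in $Z^*$, and $G(y)$ is normal with mean zero and variance $q(y)^2$. The required function is the expectation of $\cos G(x-x_0)$. $\blacksquare$

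\section{Main Results}
We begin by finding out what (S) says about the utility function.

\vspace{12pt}
\noindent
{\bf Theorem 1}. Let $X$ be a Tychonoff space. A weak order on $\mathscr{P}_s$ is independent and satisfies (S) if and only if it has an NM utility function that is stochastically continuous and bounded on each member of some exhaustion. Consequently, sequences suffice on $X$ if and only if every stochastically continuous function on $X$ is continuous.

\vspace{12pt}
\noindent
{\bf Proof}. Let $\succsim$ be independent and satisfy (S) for the exhaustion $(X_n)$. Any three simple probabilities are supported in a common $X_n$, so $\succsim$ is mixture continuous. Lemma 1 gives an NM utility function $u$. The reverse order also satisfies (S), and hence we may replace $u$ by $-u$ in the next two paragraphs.

Suppose that $u$ is unbounded above on $X_n$. Take $y,z,z_k\in X_n$ with $u(y)<u(z)<u(z_k)$ and $u(z_k)\to\infty$. Put $t_k=(u(z)-u(y))/(u(z_k)-u(y))$. The probabilities $(1-t_k)\delta_y+t_k\delta_{z_k}$ are indifferent to $\delta_z$ and converge to $\delta_y$. By (S), $\delta_y\succsim\delta_z$, which is false. Thus $u$ is bounded on each $X_n$.

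Suppose that $u$ is not stochastically continuous. After passing to a subsequence, we have $P_k\to\delta_x$ and $P_k(A)\ge\eta>0$, where $A=\{u>u(x)+\varepsilon\}$ and $\varepsilon>0$. Take $n$ with $x$ in the interior of $X_n$. By Lemma 2, we may assume that $P_k(A\cap X_n)\ge\eta/2$ for all $k$. Let $Q_k$ be $P_k$ conditioned on $A\cap X_n$. Since $Q_k\le(2/\eta)P_k$, Lemma 2 gives $Q_k\to\delta_x$. Some mixture $R$ of $\delta_x$ and $Q_1$ satisfies $E_R[u]=u(x)+\varepsilon$. Then $Q_k\succsim R$ for all $k$, while $R\succ\delta_x$. This contradicts (S).

Conversely, let $u$ be an NM utility function that is stochastically continuous and bounded on each $X_n$. Independence follows from Lemma 1. Let $P_k\to P=\sum_{i=1}^m\alpha_i\delta_{x_i}$, where all these probabilities are supported in $X_n$, the $x_i$ are distinct, and $\alpha_i>0$. Take disjoint open sets $U_i\ni x_i$. Because $\sum_i\alpha_i=1$, part 1) of Lemma 2 gives $P_k(U_i)\to\alpha_i$. It then gives $P_k(U\cap U_i)\to\alpha_i$ for every open $U\ni x_i$. Hence $P_k$ conditioned on $U_i$ converges to $\delta_{x_i}$, and the conditional expectation of $u$ converges to $u(x_i)$. The mass outside $\bigcup_iU_i$ tends to zero. Therefore $E_{P_k}[u]\to E_P[u]$, and (S) follows.

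The ``if'' part of the last assertion is now clear. If $u$ is stochastically continuous and discontinuous, then so is the bounded function $\arctan u$. The weak order that it defines is independent and satisfies (S). By Lemma 1, this order has no continuous NM utility function. $\blacksquare$

\vspace{12pt}
In particular, sequences suffice on every metrizable space. In general, stochastic continuity is strictly stronger than continuity along sequences of prizes. The weights in the next example are those of Kadets (2004).

\vspace{12pt}
\noindent
{\bf Example 1}. Let $X=\ell^2_+$ with the weak topology, and let
\[u(x)=\min\Big\{1,\ \sup_n\frac{x_n}{\sqrt n}\Big\}.\]
A weakly convergent sequence is bounded and converges in each coordinate, so $u$ is continuous along sequences of prizes. Put $H_k=\sum_{n\le k}1/n$, and let $P_k$ give mass $1/(nH_k)$ to $\sqrt n\,e_n$ for $n\le k$, where $e_n$ is the $n$-th unit vector. Then $E_{P_k}[f^2]\le\|f\|^2/H_k\to0$ for every $f\in(\ell^2)^*$, and thus $P_k\to\delta_0$. However, $u(0)=0$, whereas $u=1$ on the support of every $P_k$. Hence $u$ is not stochastically continuous.

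\vspace{12pt}
In a Hilbert space, stochastic continuity is ordinary continuity for a classical topology. The {\bf Sazonov topology} is generated by the seminorms $y\mapsto\|Ty\|$, where $T$ ranges over the Hilbert--Schmidt operators.

\vspace{12pt}
\noindent
{\bf Theorem 2}. Let $X$ be a weakly closed subset of a Hilbert space, with the weak topology. A weak order on $\mathscr{P}_s$ is independent and satisfies (S) if and only if it has an NM utility function that is weakly locally bounded and continuous in the Sazonov topology.

\vspace{12pt}
The proof rests on a description that is valid in every Banach space $Z$. Let $K$ be the closed unit ball of $Z^*$ with the topology $\sigma(Z^*,Z)$. For a regular Borel probability $\gamma$ on $K$, put
\[\rho_\gamma(y)=\int_K\min\{1,|f(y)|\}\,d\gamma(f).\]

\noindent
{\bf Lemma 4}. Let $X\subset Z$ have the weak topology. A function $u:X\to\mathbb{R}$ is stochastically continuous if and only if, for all $x\in X$ and $\varepsilon>0$, there are $\gamma$ and $\eta>0$ such that
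\[a\in X,\ \rho_\gamma(a-x)<\eta\ \Longrightarrow\ |u(a)-u(x)|\le\varepsilon.\]

\noindent
{\bf Proof}. The function $\rho_\gamma(\cdot-x)$ is an average that vanishes at $x$. Hence the condition is sufficient, by Lemma 3.

Now let $u$ be stochastically continuous, and put $A=\{|u-u(x)|>\varepsilon\}$. We may assume that $A\neq\emptyset$. For $a\in A$, define $h_a\in C(K)$ by $h_a(f)=\min\{1,|f(a-x)|\}$. If a sequence of convex combinations of the $h_a$ tended to zero uniformly, then $x$ would be reachable from $A$ by Lemma 2, which is impossible. By the separation theorem and the Riesz representation theorem, there are a regular signed measure $\nu$ on $K$ and $c>0$ with $\int h_a\,d\nu\ge c$ for all $a\in A$. Since $h_a\ge0$, we can take $\gamma=|\nu|/\|\nu\|$ and $\eta=c/\|\nu\|$. $\blacksquare$

\vspace{12pt}
\noindent
{\bf Proof of Theorem 2}. We translate the two properties in Theorem 1.

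Given $\gamma$, let $T$ be the positive operator with $\|Ty\|^2=\int_Kf(y)^2\,d\gamma(f)$. By Bessel's inequality, $\sum_i\|Te_i\|^2\le1$ for every finite orthonormal family $(e_i)$, so $T$ is Hilbert--Schmidt. Also, $\rho_\gamma(y)\le\|Ty\|$. By Lemma 4, stochastic continuity implies Sazonov continuity.

Conversely, let $u$ be Sazonov continuous, and fix $x\in X$ and $\varepsilon>0$. For a Hilbert--Schmidt operator $T$, we can write $\|Ty\|^2=\sum_jf_j(y)^2$ with $\sum_j\|f_j\|^2<\infty$. By merging finitely many such sequences and rescaling, we obtain a seminorm $q$ as in Lemma 3 such that $|u(a)-u(x)|\le\varepsilon$ whenever $q(a-x)<1$. If $P_k\to\delta_x$, then Lemma 3 gives $P_k(\{a:q(a-x)\ge1\})\to0$. Thus $u$ is stochastically continuous.

A function that is bounded on each member of an exhaustion is locally bounded. For the converse, note that $X$ is regular and $\sigma$-compact, and hence paracompact. If $u$ is locally bounded, take a locally finite partition of unity $(\varphi_i)$ and constants $M_i$ with $|u|\le M_i$ on $\{\varphi_i>0\}$. Then $g=\sum_iM_i\varphi_i$ is continuous and $|u|\le g$. The sets $\{g\le n\}$ form the required exhaustion. $\blacksquare$

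\vspace{12pt}
We turn to the question of when sequences suffice. A Banach space is an {\bf Asplund space} if each of its separable subspaces has a separable dual. The {\bf barrier cone} of $X\subset Z$ is
\[B(X)=\Big\{f\in Z^*:\sup_{x\in X}f(x)<\infty\Big\}.\]
Its linear span is $B(X)-B(X)$.

\vspace{12pt}
\noindent
{\bf Theorem 3}. Let $X$ be a convex subset of an Asplund space $Z$, with the weak topology. Sequences suffice on $X$ if and only if $B(X)-B(X)$ has finite codimension in $Z^*$. The ``only if'' part holds for every Banach space $Z$.

\vspace{12pt}
Since $B(Z)=\{0\}$, sequences never suffice on a whole infinite-dimensional Banach space with the weak topology.

For a simple probability $P$ on $Z$, let $m(P)=\sum_aP(\{a\})a$ be its mean. The positive results below come from lotteries whose means are under control. We also use Kaplansky's theorem: in a Banach space, a point in the weak closure of $A$ is in the weak closure of a countable subset of $A$ (see Fabian et al. (2011)).

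\vspace{12pt}
\noindent
{\bf Lemma 5}. Let $x$ be in the weak closure of a subset $A$ of a Banach space $Z$, and let $(f_j)$ be a sequence in $Z^*$. Then there are simple probabilities $P_k$ supported in $A$ such that $\|m(P_k)-x\|\to0$ and $p_k(f_j)\to0$ for every $j$, where $p_k$ is given by (\ref{pk}).

\vspace{12pt}
\noindent
{\bf Proof}. The point $x$ is in the weak closure of
\[A_k=\{a\in A:|f_j(a-x)|<1/k\mbox{ for all }j\le k\}.\]
By Mazur's theorem, it is in the norm closure of the convex hull of $A_k$. Choose $P_k$ supported in $A_k$ with $\|m(P_k)-x\|<1/k$. $\blacksquare$

\vspace{12pt}
\noindent
{\bf Proof of Theorem 3}. Put $V=B(X)-B(X)$, and suppose first that $V$ has finite codimension. Let $x\in X$ be in the weak closure of $A\subset X$. By Theorem 1, it is enough to show that $x$ is reachable from $A$. By Kaplansky's theorem, we may assume that $A$ is countable. The closed linear span $Z_0$ of $A\cup\{x\}$ then has a separable dual. Choose a sequence $(f_j)$ in $Z^*$ whose restrictions are dense in $Z_0^*$ and which includes a basis of an algebraic complement of $V$. Take $(P_k)$ from Lemma 5.

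Let $g\in B(X)$, and put $M=\sup_{a\in X}g(a-x)\ge0$. Then $|g(a-x)|\le2M-g(a-x)$ for $a\in X$, and hence
\[p_k(g)\le2M-g(m(P_k)-x).\]
Thus $\sup_kp_k(g)<\infty$. The same holds for each $f_j$. Since the $p_k$ are seminorms, it holds for every element of $Z^*$. Each $p_k$ is continuous, so the uniform boundedness principle gives a constant $C$ with $p_k(f)\le C\|f\|$ for all $k$ and $f$. As $p_k(f)$ depends only on $f|_{Z_0}$, the Hahn--Banach theorem improves this to $p_k(f)\le C\|f|_{Z_0}\|$. Therefore
\[\limsup_kp_k(f)\le C\inf_j\|(f-f_j)|_{Z_0}\|=0,\]
and $P_k\to\delta_x$ by Lemma 2.

Suppose next that $V$ has infinite codimension, where $Z$ is any Banach space. After a translation, $0\in X$. Choose $f_1,f_2,\ldots\in Z^*$ that are linearly independent modulo $V$, with $\|f_j\|\le2^{-j}$, and define $q$ as in Lemma 3. The function $u=\exp(-q^2/2)$ is stochastically continuous on $X$. We show that it is discontinuous at $0$.

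Otherwise, there are $g_1,\ldots,g_m\in Z^*$ such that $q\le1$ on $X\cap\{r<1\}$, where $r=\max_i|g_i|$. By convexity, $x/(1+r(x))$ belongs to this set for each $x\in X$. Hence
\[f_j(x)\le q(x)\le1+r(x)\qquad(x\in X,\ j\ge1).\]
Fix $j$. The convex sets
\[\{(g_1(x),\ldots,g_m(x),f_j(x)):x\in X\},\qquad\{(s,t)\in\mathbb{R}^m\times\mathbb{R}:t>1+\|s\|_\infty\}\]
are disjoint. Thus some nonzero functional $\lambda\cdot s+\beta t$ is bounded above on the first and bounded below on the second. The second set is unbounded in the direction of $t$ and projects onto $\mathbb{R}^m$, which forces $\beta>0$. It follows that $f_j+\sum_i\beta^{-1}\lambda_ig_i\in B(X)$. So every $f_j$ belongs to $V+\mathrm{span}\{g_1,\ldots,g_m\}$, contrary to their independence modulo $V$. $\blacksquare$

\vspace{12pt}
For the positive cone $Z_+$ of a Banach lattice, $B(Z_+)-B(Z_+)=Z^*$. If $Z$ is not an Asplund space, a second obstruction may appear. An {\bf $\ell^1$-sequence} is a bounded sequence $(y_k)$ for which there is $c>0$ with $\|\sum_kt_ky_k\|\ge c\sum_k|t_k|$ for all finitely supported real sequences $(t_k)$.

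\vspace{12pt}
\noindent
{\bf Theorem 4}. Let $Z$ be a Banach lattice, and let $X=Z_+$ have the weak topology. Sequences suffice on $X$ if and only if no order interval of $Z$ contains an $\ell^1$-sequence. If some order interval does, then there is an independent weak order on $\mathscr{P}_s$ that satisfies (S) and whose NM utility function is bounded, nondecreasing, concave and discontinuous.

\vspace{12pt}
Order intervals are weakly compact in $L^p$ for $1\le p<\infty$, so sequences suffice on these cones. In $C[0,1]$, $\ell^\infty$ and $L^\infty[0,1]$, the unit ball is an order interval and contains an $\ell^1$-sequence, so sequences do not suffice there.

The proof uses the following theorem of Rosenthal (1972). Let $L$ be a compact metric space, and let $J$ be a bounded operator from $C(L)$ into a Banach space. If the range of $J^*$ is not separable, then $J$ is an isomorphism on some subspace isomorphic to $C(\{0,1\}^{\mathbb{N}})$, and hence on some subspace isomorphic to $\ell^1$. For the standard facts on Banach lattices used below, see Chapter II of Schaefer (1974).

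\vspace{12pt}
\noindent
{\bf Lemma 6}. Let $Z$ be a separable Banach lattice and $x\in Z_+$. If $[-x,x]$ contains no $\ell^1$-sequence, then there is a sequence $(f_j)$ in $Z^*$ such that $\inf_j|f-f_j|(x)=0$ for every $f\in Z^*$.

\vspace{12pt}
\noindent
{\bf Proof}. We may assume that $x\ne0$. The ideal $Z_x=\bigcup_nn[-x,x]$, with the norm whose unit ball is $[-x,x]$, is an AM-space with unit $x$. Let $D$ be a countable subset of $[-x,x]$ that is dense in it for the norm of $Z$. Let $Y$ be the closed vector sublattice of $Z_x$ generated by $D\cup\{x\}$. It is a separable AM-space with unit. By Kakutani's representation theorem, it is isometric to $C(L)$ for a compact metric space $L$.

Let $J:Y\to Z$ be the inclusion. The unit ball of $Y$ contains $D$ and lies in $[-x,x]$. Hence
\[\|J^*f\|=\sup\{f(y):y\in[-x,x]\}=|f|(x).\]
If $J$ were an isomorphism on a copy of $\ell^1$, then $[-x,x]$ would contain an $\ell^1$-sequence. By Rosenthal's theorem, the range of $J^*$ is therefore separable, which is the assertion. $\blacksquare$

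\vspace{12pt}
\noindent
{\bf Proof of Theorem 4}. Suppose that no order interval contains an $\ell^1$-sequence. Let $x$ be in the weak closure of $A\subset Z_+$. As before, we show that $x$ is reachable from $A$, and we may assume that $A$ is countable. The closed vector sublattice generated by $A\cup\{x\}$ is separable, inherits the hypothesis, and has the relative weak topology as its own. So we may also assume that $Z$ is separable.

Take $(f_j)$ from Lemma 6, and then $(P_k)$ from Lemma 5. For $f\in Z^*$ and $a\in A$, the positivity of $a$ and $x$ gives $|(f-f_j)(a-x)|\le|f-f_j|(a+x)$. Therefore
\[p_k(f)\le p_k(f_j)+|f-f_j|(m(P_k)+x).\]
It follows that $\limsup_kp_k(f)\le2\inf_j|f-f_j|(x)=0$, and hence $P_k\to\delta_x$.

Conversely, suppose that some order interval contains an $\ell^1$-sequence $(y_k)$ with constant $c$. Enlarging the interval, we may take it to be $[-x_0,x_0]$ with $x_0\in Z_+$. Let $K_+$ be the set of positive functionals in the dual unit ball $K$, and consider the compact set
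\[\Gamma=\{(f,g)\in K_+\times K_+:|(f-g)(y_k)|=c\mbox{ for all }k\}.\]
By the Hahn--Banach theorem, every element of $\{-c,c\}^{\mathbb{N}}$ has the form $(\phi(y_k))_k$ with $\phi\in K$, and then $(\phi^+,\phi^-)\in\Gamma$. Thus the continuous map $(f,g)\mapsto((f-g)(y_k))_k$ sends $\Gamma$ onto $\{-c,c\}^{\mathbb{N}}$. Under a continuous surjection of compact Hausdorff spaces, every regular probability on the range is the image of one on the domain.\footnote{See, for example, Lemma 4.4 of Gabriyelyan et al. (2016).} Hence there is a probability $\gamma$ on $\Gamma$ under which the variables $(f-g)(y_k)$ are independent and uniform on $\{-c,c\}$. Define
\[u(x)=\int_\Gamma\big[\min\{f(x-x_0),0\}+\min\{g(x-x_0),0\}\big]\,d\gamma(f,g).\]
For $x\in Z_+$, the integrand lies in $[-2\|x_0\|,0]$. So $u$ is an average on $Z_+$. It is nondecreasing and concave, and $u(x_0)=0$.

Let $z=(y_k-y_l)/2$ with $k\ne l$. Then $x_0\pm z\in[0,2x_0]$, and
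\[u(x_0+z)+u(x_0-z)=-\int_\Gamma(|f(z)|+|g(z)|)\,d\gamma\le-\int_\Gamma|(f-g)(z)|\,d\gamma=-\frac c2.\]
Since $(y_k)$ is bounded, the Bolzano--Weierstrass theorem shows that every basic weak neighborhood of $0$ contains such a pair $\pm z$. Thus $u$ is discontinuous at $x_0$. By Lemma 3 and Theorem 1, the weak order defined by $u$ has the stated properties. $\blacksquare$

\vspace{12pt}
The last function is already discontinuous on the bounded convex set $[0,2x_0]$, whose barrier cone is $Z^*$. Hence the Asplund assumption cannot be deleted from the ``if'' part of Theorem 3. We do not know whether it can be weakened to the absence of a copy of $\ell^1$.

In equilibrium theory, $L^\infty$ is usually paired with $L^1$. Recall that the {\bf Mackey topology} of this pairing is the topology of uniform convergence on the weakly compact subsets of $L^1$.

\vspace{12pt}
\noindent
{\bf Theorem 5}.
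\begin{enumerate}
\item[1)] If $\mu$ is a $\sigma$-finite measure, then sequences suffice on $L^\infty_+(\mu)$ with the topology $\sigma(L^\infty,L^1)$.
\item[2)] Sequences do not suffice on $L^\infty_+[0,1]$ with the Mackey topology.
\end{enumerate}

Mazur's theorem is not available for $\sigma(L^\infty,L^1)$. We use instead the decomposition of Yosida and Hewitt (1952). If $\mu$ is finite, every positive $\phi\in L^\infty(\mu)^*$ is a sum $\phi_c+\phi_p$ of positive functionals with the following properties. The functional $\phi_c$ is given by an element of $L^1$. There are measurable sets $N_j$ with $\mu(N_j)\to0$ such that $\phi_p(a)=0$ whenever $a$ vanishes on some $N_j$.

\vspace{12pt}
\noindent
{\bf Proof of 1)}. Passing to an equivalent measure changes neither $X$ nor its topology, so we assume that $\mu$ is finite. Let $u$ be stochastically continuous. Suppose, for a contradiction, that $x$ is in the closure of $A=\{|u-u(x)|>\varepsilon\}$ for some $\varepsilon>0$. Put $M=\|x\|_\infty+1$.

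We claim that for every open $W\ni x$, some simple probability $P$ supported in $A\cap W$ satisfies $\|m(P)\|_\infty<M$. If not, the convex hull of $A\cap W$ misses the open ball of radius $M$ about $0$. Then there is $\phi\in(L^\infty)^*$ with $\|\phi\|=1$ and $\phi\ge M$ on $A\cap W$. Since $A\subset L^\infty_+$, we may replace $\phi$ by $|\phi|$, and decompose it as above.

Let $a\in A\cap W$. The sequence $a_j=a\cdot(1-1_{N_j})$ lies in $X$ and converges to $a$. Because $u$ is continuous along sequences of prizes, $a_j\in A\cap W$ for large $j$. Hence
\[\phi_c(a)\ge\phi_c(a_j)=\phi(a_j)\ge M.\]
The functional $\phi_c$ is continuous on $X$, and $x$ is in the closure of $A\cap W$. Thus $M\le\phi_c(x)\le\phi(x)\le\|x\|_\infty$, which is false. This proves the claim.

We now construct lotteries inductively, starting from $D_1=\{x\}$. Given a finite set $D_k\subset L^\infty\subset L^1$, apply the claim to
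\[W_k=\Big\{a\in X:\Big|\int f\cdot(a-x)\,d\mu\Big|<\frac1k\mbox{ for all }f\in D_k\Big\}.\]
Call the resulting probability $P_k$, and let $D_{k+1}$ be the union of $D_k$ and the support of $P_k$. For every $f\in L^1$,
\[p_k(f)\le\int|f|\,(m(P_k)+x)\,d\mu\le2M\|f\|_1.\]
If $f\in D=\bigcup_kD_k$, then $p_k(f)\to0$. If $f\in L^2$ is orthogonal to $D$, then $p_k(f)=0$ for all $k$. These two kinds of functions span a dense subspace of $L^2$, and hence of $L^1$. Therefore $p_k(f)\to0$ for all $f\in L^1$. So $x$ is reachable from $A$, contrary to the stochastic continuity of $u$. Theorem 1 now gives 1). $\blacksquare$

\vspace{12pt}
\noindent
{\bf Proof of 2)}. Let $P_k\in\mathscr{P}_s$ and $P_k\to\delta_x$. We first show that for every $\eta>0$, there is $R$ such that
\begin{equation}\label{tight}
P_k(\{a:\|a-x\|_\infty>R\})\le\eta\quad\mbox{for all }k.
\end{equation}
Otherwise, since each support is finite, there are $k_1<k_2<\cdots$ and finite sets $F_j$ such that $P_{k_j}(F_j)>\eta$ and $\|a-x\|_\infty>j$ for $a\in F_j$. For each $j$ and $a\in F_j$, choose $g_{j,a}\in L^1$ with $\|g_{j,a}\|_1\le1/j$ and $\int g_{j,a}\cdot(a-x)\ge1$. These functions, together with $0$, form a norm compact set $C\subset L^1$. The Mackey neighborhood $\{a:\sup_{g\in C}|\int g\cdot(a-x)|<1\}$ of $x$ misses every $F_j$, which contradicts Lemma 2.

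The norm $\|\cdot\|_1$ is Mackey continuous, because the unit ball of $L^\infty$ is weakly compact in $L^1$. By (\ref{tight}) and Lemma 2, a function on $X$ is therefore stochastically continuous if its restriction to each $\|\cdot\|_\infty$-bounded set is $\|\cdot\|_1$-continuous.

Let $I_k$ be the set of points of $[0,1]$ whose $k$-th binary digit is one. For $n,k\ge1$, put
\[a_{n,k}=\frac1n1_{I_k}+(n+1)1_{[0,1/k]}.\]
Fix $n$. The second term tends to zero in $L^1$, whereas $\|1_{I_k}-1_{I_l}\|_1=1/2$ for $k\ne l$. So the distinct points $a_{n,1},a_{n,2},\ldots$ form a closed discrete subset of $L^1$. By Tietze's theorem, there is a continuous nonnegative function $h_n$ on $L^1$ with $h_n(a_{n,k})=k$ for all $k$. Define
\[u(x)=\min\Big\{1,\ \sum_{n=1}^\infty h_n(x)\,\|(x-n)^+\|_1\Big\}.\]
On a $\|\cdot\|_\infty$-bounded set, only finitely many terms are nonzero. Hence $u$ is stochastically continuous. We have $u(0)=0$. Since $\|(a_{n,k}-n)^+\|_1\ge1/k$, we also have $u(a_{n,k})=1$.

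A weakly compact set $C\subset L^1$ is bounded and uniformly integrable, by the Dunford--Pettis theorem. Therefore
\[\sup_{g\in C}\Big|\int g\,a_{n,k}\Big|\le\frac1n\sup_{g\in C}\|g\|_1+(n+1)\sup_{g\in C}\int_0^{1/k}|g|\]
can be made arbitrarily small by choosing first $n$ and then $k$. Thus $u$ is Mackey discontinuous at $0$, and Theorem 1 applies. $\blacksquare$

\vspace{12pt}
The second theorem of Hosoya (2023) concerns $\mathscr{P}_c$. This larger domain has more convergent sequences, but they do not change the conclusions of Theorems 3 and 4 or of part 1) of Theorem 5.

\vspace{12pt}
\noindent
{\bf Theorem 6}. Let $X$ be a subset of a Banach space with the weak topology, or let $X$ be as in part 1) of Theorem 5. Sequences suffice on $X$ if and only if every independent weak order on $\mathscr{P}_c$ satisfying (S) has a continuous NM utility function.

\vspace{12pt}
\noindent
{\bf Proof}. The support of a regular probability on a weakly compact subset of a Banach space is separable, and hence weakly metrizable (see Lindenstrauss (1972)). For a finite measure, every $\sigma(L^\infty,L^1)$-compact set embeds homeomorphically in $L^2$ with its weak topology. So in both cases, every $P\in\mathscr{P}_c$ has a metrizable support.

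Suppose that sequences suffice, and let $\succsim$ be an independent weak order on $\mathscr{P}_c$ satisfying (S). Its restriction to $\mathscr{P}_s$ has a continuous NM utility function $u$. Let $P\in\mathscr{P}_c$ have support $C$, and fix a metric on $C$. Partition $C$ into finitely many Borel cells of diameter at most $1/k$. In each cell of positive measure, the conditional mean of $u$ lies between two values that $u$ takes on the cell. Hence we can move the mass of the cell to at most two of its points without changing the integral of $u$. This gives $P_k\in\mathscr{P}_s$ supported in $C$ with $E_{P_k}[u]=E_P[u]$. Continuous functions are uniformly continuous on $C$, so $P_k\to P$.

Now $P_k\sim P_1$ for all $k$, and $C$ lies in one member of the exhaustion. By (S), $P\sim P_1$. Thus each element of $\mathscr{P}_c$ is indifferent to a simple probability with the same expected utility, and $u$ is an NM utility function of $\succsim$.

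Suppose that sequences do not suffice. By Theorem 5, we are in the case of a weak topology. By Theorem 1 and Lemma 4, some average $u=\rho_\gamma(\cdot-x)$ is discontinuous on $X$. Write $u=\int h(\omega,\cdot)\,d\gamma(\omega)$. If $C\subset X$ is compact and metrizable, then $u$ is continuous on $C$, and $h$ is jointly measurable on $\Omega\times C$. Fubini's theorem gives
\[E_P[u]=\int E_P[h(\omega,\cdot)]\,d\gamma(\omega)\qquad(P\in\mathscr{P}_c).\]
By dominated convergence, $P_k\to P$ in $\mathscr{P}_c$ implies $E_{P_k}[u]\to E_P[u]$. The weak order that $u$ defines on $\mathscr{P}_c$ is therefore independent and satisfies (S). By Lemma 1, it has no continuous NM utility function. $\blacksquare$

\section{Comparison with Related Results}
Grandmont (1972) works with a separable metric prize space, where the topology of the lotteries is metrizable and our question does not arise. The closest representation theorem is that of Hosoya (2023), which covers the spaces studied here but assumes (N). The first half of the proof of our Theorem 1 adapts the proof of his Lemma 5, with conditioned lotteries in place of a net of Dirac measures. The positive parts of Theorems 3--5 derive his conclusion from the weaker axiom (S), and the negative parts show that this is impossible on the remaining spaces of the same classes. All our counterexamples are bounded and satisfy (S) with $X_n=X$. The failure is thus unrelated to the unbounded utilities that motivated the use of exhaustions.

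On the side of functional analysis, the closest work known to us is Gabriyelyan et al. (2016). They prove that every weakly sequentially continuous real function on the unit ball of a Banach space is weakly continuous if and only if the space contains no copy of $\ell^1$. They also show that the weak topology of an infinite-dimensional Banach space is never Ascoli, which implies that this automatic continuity fails on the whole space. The negative half of Theorem 4 adapts their construction. The differences of an $\ell^1$-sequence, the lifted product measure, and the use of an integral over the dual ball all appear in their paper. What we add at that step is a monotone and concave function on the positive cone.

Results about sequences of prizes do not, however, answer our question. A counterexample for prizes need not give a weak order satisfying (S). Example 1 shows that automatic continuity for prizes fails on $\ell^2_+$, while Theorem 4 shows that sequences of lotteries suffice there. The reason is that, on a positive cone, control of the mean of a lottery gives control of the first absolute moment of every continuous linear functional, however large the individual prizes are.

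Kadets (2004) studied weighted weak convergence, which in our notation includes the condition that $p_k(f)\to0$ for all $f$. He observed that it produces weak cluster points, and used it to construct sequences with rapidly growing norms that cluster weakly at zero. The proofs of Theorems 3 and 4 supply a converse on the sets that satisfy their criteria: every point in the weak closure of a subset arises in this way. The converse is false on the convex sets and cones that violate the criteria.

Two further ideas are borrowed. The Gaussian averaging in Lemma 3 is the standard device behind the theorem of Sazonov (1958), in which the topology of Theorem 2 describes the characteristic functionals of probability measures. Here the same topology describes arbitrary utility functions, with no positive definiteness, and is derived from axioms on preferences. The removal of the purely finitely additive part in Theorem 5 follows the argument by which Bewley (1972) obtains equilibrium prices in $L^1$. In our setting, that argument replaces Mazur's theorem as the source of lotteries with bounded means.

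\section*{References}

\begin{description}
\item{[1]} Bewley, T. F. (1972) ``Existence of Equilibria in Economies with Infinitely Many Commodities.'' Journal of Economic Theory 4, pp.514-540.

\item{[2]} Fabian, M., Habala, P., H\'ajek, P., Montesinos, V., and Zizler, V. (2011) \textit{Banach Space Theory}. Springer, New York.

\item{[3]} Gabriyelyan, S., K\c{a}kol, J., and Plebanek, G. (2016) ``The Ascoli Property for Function Spaces and the Weak Topology of Banach and Fr\'echet Spaces.'' Studia Mathematica 233, pp.119-139. Numbering as in arXiv:1504.04202.

\item{[4]} Grandmont, J.-M. (1972) ``Continuity Properties of a von Neumann-Morgenstern Utility.'' Journal of Economic Theory 4, pp.45-57.

\item{[5]} Hosoya, Y. (2023) ``A Note on the Continuity of Expected Utility Functions.'' arXiv:2310.16806.

\item{[6]} Kadets, V. (2004) ``Weak Cluster Points of a Sequence and Coverings by Cylinders.'' Matematicheskaya Fizika, Analiz, Geometriya 11, pp.161-168. arXiv:math/0312131.

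\item{[7]} Kreps, D. (1988) \textit{Notes on the Theory of Choice}. Westview Press, Boulder.

\item{[8]} Lindenstrauss, J. (1972) ``Weakly Compact Sets---Their Topological Properties and the Banach Spaces They Generate.'' In: Anderson, R. D. (Ed.) \textit{Symposium on Infinite Dimensional Topology}. Princeton University Press, Princeton, pp.235-273.

\item{[9]} von Neumann, J. and Morgenstern, O. (1944) \textit{Theory of Games and Economic Behavior}. Princeton University Press, Princeton.

\item{[10]} Rosenthal, H. P. (1972) ``On Factors of $C([0,1])$ with Non-Separable Dual.'' Israel Journal of Mathematics 13, pp.361-378.

\item{[11]} Sazonov, V. V. (1958) ``A Remark on Characteristic Functionals.'' Theory of Probability and Its Applications 3, pp.188-192.

\item{[12]} Schaefer, H. H. (1974) \textit{Banach Lattices and Positive Operators}. Springer, Berlin.

\item{[13]} Yosida, K. and Hewitt, E. (1952) ``Finitely Additive Measures.'' Transactions of the American Mathematical Society 72, pp.46-66.
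\end{description}

\end{document}
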